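# The Cost of Losing Track: Minimax Regret Against Stateful Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit player who stops following a finite-state policy no longer knows that policy's state. Feige, Koren and Tennenholtz showed that sublinear regret against $k$ policies with $S$ states each is nevertheless possible, and left the optimal rate open. Their upper bound is $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$, which is vacuous once $kS\ge\sqrt{\log T}$, and their lower bound is $\Omega(T/\log^{3/2}T)$. We determine the rate for classes of polynomial size: for every fixed $\gamma\in(0,1)$ and $kS=T^\gamma$, the minimax regret is $\Theta(T/\sqrt{\log T})$. For every class we also prove the upper bound $O(T\log(2kS)/\log T)$. For classes of constant size this raises the exponent of the logarithm from $1/4$ to $1$, leaving a gap of $\sqrt{\log T}$. Both algorithms compare a candidate with a recent baseline. The error of this paired evaluation depends on the mismatch between two time windows, and the total squared mismatch over all time scales is bounded.

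## 1 Introduction

In adversarial bandits, a player can compete with $k$ fixed actions at regret $\tilde O(\sqrt{kT})$ [1]. Many natural strategies have memory, however: their next action depends on the rewards they have received. Such a strategy can only be evaluated on-policy. After one deviation, the player has missed a reward and cannot tell what the strategy would do next.

Feige, Koren and Tennenholtz [2] formalized this problem for $k$ policies with $S$ states each. Write $N=kS$. They proved an upper bound of $O(\sqrt N\,T\log\log T/\log^{1/4}T)$ and, for a class of constant size, a lower bound of $\Omega(T/\log^{3/2}T)$. We know of no later improvement to either bound. The upper bound becomes nontrivial only at horizons exponential in $N^2$, and the lower bound does not grow with $N$. We therefore ask: *can a player compete with polynomially many states, and at what rate?*

Our starting point is an observation of Chen et al. [3] about zeroth-order reinforcement learning. The error of a paired evaluation is determined by the mismatch between the noise in its two halves, however large the common noise may be. Here the two halves occupy different rounds, so they can never use matched data. But a bounded sequence cannot differ much between neighboring windows at many scales. Over $\log T$ scales, the typical mismatch is only $1/\sqrt{\log T}$.

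We use these nearly matched comparisons to search for the hidden state. A guessed state is promoted to the next scale as long as it beats a recent baseline. Frequent promotions improve the baseline. When promotions are rare, a correct guess gains a large constant factor in probability at each scale, and over $\Theta(\log T)$ scales this overcomes a polynomially small prior.

The paper makes three contributions.

1. **The minimax rate for polynomial-size classes.** For $N\le T^\gamma$ with $\gamma<1$ fixed, regret $O(T/\sqrt{\log T})$ is achievable. This is optimal when $N=T^{\Omega(1)}$ (Thm. 1).
2. **A lower bound that grows with the class.** Regret $\Omega(T\log N/\log^{3/2}T)$ is unavoidable, even with two policies (Prop. 3).
3. **A faster rate for small classes.** Weighting the comparisons harmonically gives regret $O(T\log(2N)/\log T)$ (Thm. 2). This improves on [2] in both $N$ and $T$.

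Related work is discussed in App. A.

## 2 Preliminaries

This section defines the problem, isolates the one operation that our algorithms use, and states three standard facts. Logarithms are natural unless a base is shown.

### 2.1 Stateful Policies

An oblivious adversary fixes reward functions $r_1,\dots,r_T:\mathcal X\to[0,1]$ on a finite action set. In round $t$ the player chooses $X_t$ and sees only $r_t(X_t)$.

A *stateful policy* consists of at most $S$ states, an initial state, a map from states to actions, and a map from a state and a reward to the next state. The player knows $k$ such policies. Consider the one with the largest total reward when followed from round 1, and let $r_t^*$ be its reward in round $t$. The regret is
$$\sum_{t=1}^T r^*_t-\mathbb E\sum_{t=1}^T r_t(X_t).$$
Let $\mathcal R(T,N)$ be the supremum of the minimax regret over all action sets and classes with $kS\le N$.

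### 2.2 Runs and Procedures

As in [2], the player starts a *run* by drawing a uniformly random policy–state pair and following it. With probability at least $1/N$ the pair is the best policy in its correct state. We then call the run *true*. A true run receives $r_t^*$ for as long as it is followed.

Our upper bounds use nothing else. An *environment* consists of a sequence $r^*$ in $[0,1]$ and, for each $s$, the law of the rewards $(x_t)_{t\ge s}$ in $[0,1]$ of a run started at $s$. Runs are independent, and each is true with probability at least $1/N$.

A *procedure* plays a fixed number of consecutive rounds by starting and following runs. It uses fresh randomness and nothing from earlier rounds. It may *return* the run it is following at its end, and its caller may continue that run.

We extend an environment on $\{1,\dots,P\}$ to $\mathbb Z$ with period $P$. A run that crosses the end of a period receives $r_t^*$ from then on if it is true, and $0$ otherwise. Let $\langle\cdot\rangle$ denote the average over one period of starting rounds. This average is invariant under translation.

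**Lemma 1 (Random phase).** *Let a procedure of length $n\le P$ have expected average reward $a(s)$ when started at $s$. Start it at a uniform round in $\{1,\dots,n\}$ and repeat it as long as it fits in $\{1,\dots,P\}$. The regret is at most $P\langle r^*-a\rangle+n$.*

Indeed, each $s\le P-n+1$ is a starting round with probability $1/n$, and it then contributes $na(s)$.

### 2.3 Standard Tools

**(F1)** For any fixed table of rewards in $[0,1]$ with $K$ arms and $n$ rounds, Exp3.P has regret $O\big(\sqrt{Kn\log(Kn/\beta)}+\log(Kn/\beta)\big)$ with probability at least $1-\beta$ [1].

**(F2)** There is an absolute constant $C_0$ such that every periodic $f:\mathbb Z\to[0,1]$ and every $M$ satisfy
$$\Big\langle\max_{u\le M}\Big|\sum_{i=1}^u\frac{f_{s+i}-f_{s-i}}{i}\Big|\Big\rangle\le C_0 .$$
This is the $\ell^2$ bound for the maximal discrete Hilbert transform [4], applied to $f$ cut off after many periods.

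**(F3)** For periodic $f\ge0$, the fraction of $s$ with $\sup_u\frac1u\sum_{i=1}^uf_{s-i}>\lambda$ is at most $\langle f\rangle/\lambda$. This is the maximal ergodic inequality for a cyclic shift.

## 3 Paired Evaluations Against Stateful Policies

We describe the main algorithm (Section 3.1), bound its total mismatch (Section 3.2), and analyze its search (Section 3.3). A lower bound then completes the minimax theorem (Section 3.4). Small classes are treated in Section 3.5.

### 3.1 A Multiscale Algorithm

Fix $\gamma\in(0,1)$ and a multiple $b$ of $12$ with $(1-\gamma)\log b\ge26$. In the analysis of this algorithm, $C$ denotes constants depending only on $\gamma$, and $T$ is large in terms of $\gamma$. Set
$$D=\Big\lfloor\log_b\frac T{\log T}\Big\rfloor,\quad m=\lceil8\log_bD\rceil,\quad \eta=D^{-2},\quad\delta_0=D^{-1/2},\quad\theta=\frac1{3b}.$$
The *margins* are $\mathcal M=\{\delta_0,2\delta_0,4\delta_0,\dots\}\cap(0,1]$.

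A *node* of height $j\le D$ is an integer interval $v=[s,s+b^j)$, with any $s\in\mathbb Z$. Its *window* is $[s-b^j,s+2b^j)$. For $j\ge1$ the window consists of $3b$ *cells*
$$w_i=[s+ib^{j-1},\,s+(i+1)b^{j-1}),\qquad -b\le i<2b .$$
The cells with $0\le i<b$ are the *children* of $v$. The cells and their descendants are its *subnodes*. We write $\langle\cdot\rangle_j$ for the average over nodes of height $j$.

The following two procedures are defined by induction on the height.

**Play$(v)$** plays the rounds of $v$.

- If $j=0$, follow a fresh run.
- If $m\nmid j$, execute Play on each child in turn.
- Otherwise, split $v$ into $b^m$ nodes of height $j-m$. Run Exp3.P with these nodes as its rounds, using average rewards and failure probability $\eta/2$. One arm executes Play on the node. There is one further arm for each $i<j-m$ and $\delta\in\mathcal M$. It tiles the node by windows of nodes $u$ of height $i$ and executes Search$(u,\delta)$ on each.

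**Search$(v,\delta)$** plays the window of $v$. If $j=0$, it follows a fresh run and returns it. If $j\ge1$, it proceeds as follows.

1. Execute Play$(w_{-b})$. Let $\hat y$ be the realized average reward.
2. Draw $\kappa$ uniformly modulo $4$, and schedule the children $w_i$ with $i\equiv\kappa$.
3. A scheduled child is *blocked* if a run is being held when its window begins. For each scheduled child $w_i$ that is not blocked, draw $\delta'\in\mathcal M$ with probability proportional to $\min\{\delta/\delta',\delta'/\delta\}$ and execute Search$(w_i,\delta')$.
4. If this call returns a run, toss a fair coin. On heads, draw $\Lambda\ge1$ with $\Pr(\Lambda\ge x)=x^{-2}$. Then *hold* the run, that is, follow it until the sum of $\hat y+\delta-x_t$ over the hold exceeds $\theta\Lambda\delta'b^{j-1}$, or until the window of $v$ ends.
5. Execute Play on every unused cell. If a hold stops inside a cell, split the rest of that cell into maximal subnodes and execute Play on each.
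6. If a run is still held at the end, return it.

The normalizing constant in step 3 lies in $[1,3]$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $r(v)$ | average of $r^*$ on $v$ |
| $y(v)$ | expected average reward of Play$(v)$ |
| $\rho(v)$ | the gap $r(v)-y(v)$ |
| $z(v,\delta)$ | expected average reward of Search$(v,\delta)$ |
| $z_0(v)$ | the same for the *idle* search, in which all coins of step 4, here and in the calls nested through step 3, are tails |
| $q(v,\delta)$ | probability that a hold begun in step 4 of this call survives a full cell; $q=1$ at height $0$ |
| $p(v,\delta)$ | probability that Search$(v,\delta)$ returns a true run |

Blocking a child and returning a run each require a hold to survive a full cell. Each therefore has probability at most $q(v,\delta)$.

### 3.2 The Mismatch Budget

Lemma 2 (proof in App. B.1) controls all the errors caused by evaluating the baseline and the candidate at different times.

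**Lemma 2 (Total mismatch).** *There are numbers $\omega(v)\ge2^{-j}$, for nodes $v$ of height $j\ge1$, with*
$$\sum_{j=1}^D\langle\omega^2\rangle_j\le C$$
*and the following properties.*

*(i) The baseline of Search$(v,\delta)$ satisfies $\mathbb E(\hat y-y(v))^2\le C\omega(v)^2$.*

*(ii) Every child $w$ satisfies $|z_0(w)-y(v)|\le C\omega(v)$.*

*(iii) If $\mathcal U$ is a family of subnodes of $v$ with at most $3b$ members of each height, then*
$$\sum_{u\in\mathcal U}|u|\big(|y(u)-y(v)|+|r(u)-r(v)|\big)\le C|v|\omega(v).$$

**Remark.** Splitting any interval of the window into maximal subnodes gives a family as in (iii). The bound therefore applies wherever a hold happens to stop.

### 3.3 Improvement and Amplification

A long hold beats the baseline by its margin, and Play learns to use any search that does so. Since rewards are bounded, long holds must be rare. Proposition 1 (proof in App. B.2) quantifies this.

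**Proposition 1 (Long holds are rare).**
$$\sum_{j=1}^D\sum_{\delta\in\mathcal M}\delta\,\langle q(\cdot,\delta)\rangle_j\le C\sqrt D .$$

When long holds are rare, few children are blocked. Each scheduled child then gives a separate chance to find a true run, as Proposition 2 shows (proof in App. B.3).

**Proposition 2 (Amplification).** *Let $v$ have positive height, let $\delta\le\rho(v)$ be a margin, and choose any margin $\delta_w$ for each child $w$. Then*
$$p(v,\delta)\ge\frac1{48}\sum_{w}\exp\Big(-\Big|\log\frac\delta{\delta_w}\Big|-Cq(v,\delta)-C\frac{\omega(v)^2}{\delta_w^2}\Big)\,p(w,\delta_w).$$

**Remark.** The sum has $b$ terms, while the factor $1/48$ is absolute. Taking $b$ large is what allows every $\gamma<1$.

### 3.4 The Minimax Theorem

Proposition 3 (proof in App. B.4) extends the construction of [2] to many hidden trajectories.

**Proposition 3 (Lower bound).** *There is an absolute $c>0$ such that, for $40\le N\le T$,*
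$$\mathcal R(T,N)\ge c\,\frac{T\log N}{\log^{3/2}T}.$$
*The bound holds for a class with $k=2$.*

Together these results give the main theorem (proof in App. B.5).

**Theorem 1 (Minimax regret for polynomial-size classes).** *Fix $0<\alpha\le\gamma<1$.*

*(i) If $N\le T^\gamma$, then $\mathcal R(T,N)=O_\gamma(T/\sqrt{\log T})$.*

*(ii) If $T^\alpha\le N\le T^\gamma$, then*
$$\mathcal R(T,N)=\Theta_{\alpha,\gamma}\Big(\frac{T}{\sqrt{\log T}}\Big).$$

### 3.5 Further Cancellation for Small Classes

For small $N$, a single comparison can use many scales. We pair the $i$-th block after the start of a run with the $i$-th block before it, and give the difference weight $1/i$. A persistent advantage $\varepsilon$ accumulates to about $\varepsilon\log M$ over $M$ blocks. By (F2), the accumulated mismatch stays bounded on average.

Call a procedure *$\varepsilon$-good* if, in every environment and from every starting round, its expected average reward is at least the average of $r^*$ on its rounds minus $\varepsilon$. The next two results are proved in App. B.6.

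**Lemma 3 (Boosting).** *There are absolute constants $c,C>0$ with the following property. If an $\varepsilon$-good procedure of length $n$ exists, with $0<\varepsilon\le1$, then a $(1-c)\varepsilon$-good procedure of length at most $n\exp(C\log(2N)/\varepsilon)$ exists.*

**Theorem 2 (Regret for arbitrary classes).** *For all $N\ge1$ and $T\ge2$,*
$$\mathcal R(T,N)=O\Big(\frac{T\log(2N)}{\log T}\Big).$$

## 4 Conclusions and Limitations

The minimax regret against stateful classes of size $T^\gamma$ is $\Theta(T/\sqrt{\log T})$ for every fixed $\gamma\in(0,1)$. Per round, this is the typical mismatch between neighboring windows of a bounded sequence. Smaller classes allow the mismatch to cancel across scales, and their regret is lower.

**Limitations and Future Work.** We have not determined the rate for $N=T^{o(1)}$. For constant $N\ge40$ it lies between $T/\log^{3/2}T$ and $T/\log T$. Our proofs need oblivious rewards, so they do not cover the adaptive decoy allowed in the auxiliary hidden bandit problem of [2]. The constants are large, and those of Theorem 1 deteriorate as $\gamma\to1$.

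## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[2] U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. *SIAM Journal on Computing*, 46(1), 2017. Preliminary version in *FOCS*, 2014.

[3] L. Chen, J. Qiu, C. Wei, Y. Shu, and K. He. The cost of mismatch: Noise amplification in zeroth-order reinforcement learning. *NeurIPS*, 2026.

[4] R. Hunt, B. Muckenhoupt, and R. Wheeden. Weighted norm inequalities for the conjugate function and Hilbert transform. *Transactions of the AMS*, 176, 1973.

[5] P. Glasserman and D. D. Yao. Some guidelines and guarantees for common random numbers. *Management Science*, 38(6), 1992.

[6] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

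[7] M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.

[8] O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

[9] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

## A Related Work

**Competing with stateful policies.** The model, the device of guessing a policy and a state, and the use of reward thresholds to abandon guesses are due to Feige, Koren and Tennenholtz [2]. Their algorithm selects one time scale at which the best policy's rewards are locally repetitive. Ours carry a guess through many scales.

**Paired evaluations.** Cancelling noise by sharing it between evaluations is the classical method of common random numbers [5]. Chen et al. [3] express the error of a finite difference through the mismatch of its two evaluations, and identify on-policy sampling as a source of mismatch. We adopt this viewpoint for adversarial rewards. The martingale argument that bounds the variation of a sequence across scales appears in work on selective prediction [6, 7] and underlies the local repetition lemma of [2]. Lemma 2 also applies it to the player's own improving baseline.

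**Multiscale noise.** The lower bound of [2] adapts the multiscale random walk of Dekel et al. [8] and hides trajectories by permuting actions. Proposition 3 follows that proof. We write the noise in the form of the binary tree mechanism [9], and use the additional states to tolerate a likelihood ratio polynomial in $N$.

## B Proofs

For a function $f$ on nodes, $\bar f(v)$ denotes its average over the children of $v$. Put $Y_j=\langle y\rangle_j$.

### B.1 Proof of Lemma 2

**Step 1: The bandit guarantee.** Let $v$ have height $j\in\{m,2m,\dots\}$, and let $\hat y(v)$ be the realized average reward of Play$(v)$. Sample in advance the outcome of every arm in every bandit round. This gives a fixed table with independent rows, at most $D^2$ arms, and between $D^8$ and $bD^8$ rounds.

Each column average has standard deviation at most $D^{-4}$. By (F1), the regret per bandit round is $O(D^{-3}\sqrt{\log D})$ with probability at least $1-\eta/2$. Hence every arm with expected average reward $\mu$ satisfies
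$$\mathbb E(\mu-\hat y(v))_+\le\eta. \tag{1}$$
The Play arm has $\mu=\bar y(v)$. At all other positive heights, $y=\bar y$. Therefore
$$y(v)\ge\bar y(v)-\eta,\qquad \sum_j\langle|y-\bar y|\rangle_j\le\sum_j(Y_j-Y_{j-1}+2\eta)\le2. \tag{2}$$

**Step 2: Variance of the baseline.** Let $V_j=\langle\operatorname{Var}\hat y(\cdot)\rangle_j$. We have $V_0\le1$, and $V_j=V_{j-1}/b$ if $m\nmid j$. At positive multiples of $m$, (1) gives
$$\operatorname{Var}\hat y(v)\le\mathbb E|\hat y(v)-\bar y(v)|\le y(v)-\bar y(v)+2\eta .$$
Thus $\sum_jV_j\le6$.

**Step 3: Variation across scales.** Let $f\in\{y,r\}$. By (2) and $r=\bar r$,
$$\sum_j\Big\langle\frac1b\sum_{i=0}^{b-1}(f(w_i)-\bar f(v))^2\Big\rangle_j=\sum_j\big(\langle f^2\rangle_{j-1}-\langle(\bar f)^2\rangle_j\big)\le1+2\sum_j\langle|f-\bar f|\rangle_j\le5 .$$
In particular, $\sum_j\langle(f(w_1)-f(w_0))^2\rangle_j\le C$. By translation invariance, this holds for any two adjacent cells. Combining these bounds with (2), the quantities
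$$e_j=\sum_{f\in\{y,r\}}\sum_{i=-b}^{2b-1}\big\langle(f(w_i)-f(v))^2\big\rangle_j$$
satisfy $\sum_je_j\le C$.

For $1\le i\le j$, let $A_i(v)$ be the average of $(y(u)-y(v))^2+(r(u)-r(v))^2$ over the $3b^i$ subnodes $u$ of height $j-i$. Cauchy–Schwarz along the chain from $v$ to $u$ gives $\langle A_i\rangle_j\le i\sum_{l=j-i+1}^je_l$. Hence $\sum_{j\ge i}\langle A_i\rangle_j\le Ci^2$.

Define
$$\omega(v)=\sqrt{\operatorname{Var}\hat y(w_{-b})}+2^{-j}+\sum_{i=1}^j2^{-i}\sqrt{A_i(v)} .$$
Then $\omega^2\le3\big(\operatorname{Var}\hat y(w_{-b})+4^{-j}+\sum_i2^{-i}A_i\big)$, so $\sum_j\langle\omega^2\rangle_j\le C$.

**Step 4: The three properties.** Property (i) follows from $(y(w_{-b})-y(v))^2\le3bA_1(v)$.

For (iii), each subnode of height $j-i$ contributes at most $b^{-i}|v|\sqrt{6b^iA_i(v)}$, and $b^{-i/2}\le2^{-i}$.

For (ii), consider the idle search on a child $w$. It calls each descendant $g$ levels below $w$ with probability $4^{-g}$. A subnode of height $j-i$, with $i\ge2$, is a cell of at most three nodes at depth $g=i-2$. So step 1 or step 5 executes Play on it with probability at most $3\cdot4^{2-i}$. The searches of height $0$ occupy a fraction $4^{1-j}$ of the rounds. It follows that
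$$|z_0(w)-y(v)|\le4^{1-j}+C\sum_i4^{-i}\sqrt{A_i(v)}\le C\omega(v).\qquad\blacksquare$$

In the next two proofs we write $\zeta=|\hat y-y(v)|+\omega(v)$, so that $\mathbb E\zeta^2\le C\omega(v)^2$. We also draw the margin, the coin and $\Lambda$ of every child in advance.

### B.2 Proof of Proposition 1

**Step 1: The gain of one search.** We prove by induction on the height that
$$z(v,\delta)-z_0(v)\ge\theta\delta\,q(v,\delta)-\mathcal E(v,\delta), \tag{3}$$
where $\mathcal E=1$ at height $0$ and, at positive heights,
$$\mathcal E(v,\delta)=\mathbb E_{\delta'}\Big[\frac1{4b}\sum_{i=0}^{b-1}\mathcal E(w_i,\delta')+C\frac{\omega(v)^2}{\delta'}\Big]. \tag{4}$$
Here $\delta'$ is drawn as in step 3 of Search. At height $0$, (3) holds because $z=z_0$.

Let $j\ge1$, and let $n=b^{j-1}$ be the length of a cell. Whether a call to Play or Search is executed is decided before the call begins. In computing the expected reward, we may therefore replace the reward of each executed call by its mean.

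Compare the search with the idle search that uses the same $\kappa$. The difference has two sources.

First, each executed call on a child contributes $3n\,(z(w_i,\delta')-z_0(w_i))$.

Second, each hold $H$ changes the play on the cells that it meets and the windows that it blocks. These regions are disjoint from one another and from the executed calls on children. On such a region, subtract $y(v)$ per round from both searches. By Lemma 2(ii) and (iii), all terms other than the hold itself then total at most $C|v|\omega(v)$ in absolute value. The stopping rule gives
$$\sum_{t\in H}(\hat y+\delta-x_t)\le\theta\Lambda\delta'n+2 .$$
Since $|H|\le3|v|$ and $|v|\omega(v)\ge1$, the region contributes at least
$$\delta|H|-\theta\Lambda\delta'n-Cn\zeta\ \ge\ \delta|H|-\theta(\Lambda+1)\delta'n-Cn\,\frac{\zeta^2}{\delta'},$$
where the second bound uses the AM–GM inequality.

Suppose the call on $w_i$ is executed with margin $\delta'$. A hold follows with probability at most $q(w_i,\delta')$, and $\mathbb E(\Lambda+1)=3$. So the middle term costs at most $3n\theta\delta'q(w_i,\delta')$ in expectation. By induction, the call itself contributes at least this amount minus $3n\,\mathcal E(w_i,\delta')$.

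Charge the remaining errors $3n\,\mathcal E(w_i,\delta')$ and $Cn\zeta^2/\delta'$ to every scheduled child, whether or not its call is executed. Each child is scheduled with probability $1/4$. Finally, $\mathbb E\sum_H|H|\ge nq(v,\delta)$. Dividing by the window length $3bn$ gives (3).

**Step 2: The total error.** Let $\mathcal E_j=\sum_\delta\langle\mathcal E(\cdot,\delta)\rangle_j$. We have $\sum_\delta\Pr(\delta'\mid\delta)\le3$ for each $\delta'$, and $\sum_{\delta'}1/\delta'\le2/\delta_0$. So (4) gives
$$\mathcal E_j\le\tfrac34\mathcal E_{j-1}+C\langle\omega^2\rangle_j/\delta_0,\qquad\mathcal E_0=|\mathcal M|.$$
By Lemma 2, $\sum_j\mathcal E_j\le C\sqrt D$.

**Step 3: The total gain.** Fix $\delta$. For $j\le D-2m$, the arm $(j,\delta)$ is available at the multiple of $m$ in $(j+m,j+2m]$. By (1) and (2),
$$\langle z(\cdot,\delta)\rangle_j\le Y_{j+2m}+(m+1)\eta .$$
Bounding the last $2m$ terms by $1$, we obtain
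$$\sum_{j=1}^D\langle z(\cdot,\delta)\rangle_j\le\sum_{j=1}^DY_j+2m+1.$$

In the idle search, calls on children occupy one quarter of the window. Hence $\langle z_0\rangle_j=\frac34Y_{j-1}+\frac14\langle z_0\rangle_{j-1}$. Summing this identity gives
$$\sum_{j=1}^D\langle z_0\rangle_j\ge\sum_{j=1}^DY_j-2 .$$

**Step 4: Combine.** Summing (3) over heights and margins yields
$$\theta\sum_j\sum_\delta\delta\langle q(\cdot,\delta)\rangle_j\le(2m+3)|\mathcal M|+C\sqrt D .$$
Both $m$ and $|\mathcal M|$ are $O(\log D)$, which proves the claim. $\blacksquare$

### B.3 Proof of Proposition 2

Fix a child $w$, and condition on its being scheduled.

Since $\delta\le r(v)-y(v)$, Lemma 2(iii) shows that every interval $J$ in the window satisfies
$$\sum_{t\in J}(\hat y+\delta-r^*_t)\le|J|\,|\hat y-y(v)|+\sum_{t\in J}(r(v)-r_t^*)\le Cb^{j-1}\zeta .$$
So a true run held with $\delta'=\delta_w$ survives to the end on the event $U=\{\Lambda\ge C\zeta/\delta_w\}$.

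Let $x=\mathbb E(C\zeta/\delta_w)^2$, which is at most a constant times $\omega(v)^2/\delta_w^2$. Since $\Pr(\Lambda\ge a)\ge1/(1+a^2)$ for all $a\ge0$, Jensen's inequality gives $\Pr(U)\ge1/(1+x)$.

Let $U'$ be the event that $w$ is not blocked, and write $q=q(v,\delta)$. Under our conditioning, $U'$ fails with probability at most $4q$. It also holds whenever all earlier coins are tails, an event independent of $U$. Therefore
$$\Pr(U\cap U')\ge\max\Big\{1-x-4q,\ \frac{2^{-b}}{1+x}\Big\}\ge\frac12e^{-C(x+q)} .$$
For the last inequality, use the first term when $x+4q\le1/2$ and the second term otherwise.

The child is scheduled with probability $1/4$. Independently of $U\cap U'$:

- its margin is $\delta_w$ with probability at least $\frac13e^{-|\log(\delta/\delta_w)|}$;
- its call then returns a true run with probability $p(w,\delta_w)$;
- its coin is heads with probability $1/2$.

If all of this happens, Search$(v,\delta)$ returns a true run obtained from $w$. These events are disjoint for different children, and summing their probabilities proves the claim. $\blacksquare$

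### B.4 Proof of Proposition 3

**Step 1: The instance.** Set
$$n=\lfloor N/2\rfloor\ge20,\qquad L=\lceil\log_2T\rceil+1,\qquad\lambda=\frac1{16\sqrt L},\qquad\Delta=\frac{\lambda\log n}{2L}\le\frac14 .$$
Actions and states are $0,\dots,n-1$. The two policies start in states $0$ and $1$. Each plays the action equal to its state and, on reward $r$, moves to state $\lfloor2nr\rfloor\bmod n$.

Give each dyadic interval $I\subseteq\{1,\dots,2^{L-1}\}$ an independent Laplace variable $\xi_I$ of scale $\lambda$. Put $W_t=\frac12+\sum_{I\ni t}\xi_I$.

Let $\sigma_1,\dots,\sigma_{T+1}$ be independent uniform bijections from *lanes* $\{1,\dots,n\}$ to actions, with $\sigma_1$ conditioned on $\sigma_1(1)\in\{0,1\}$. Given $W$, let $B_{t,a}$ be independent bits whose means are $W_t+\Delta\mathbf 1\{a=1\}$, clipped to $[0,1]$. Define
$$r_t(\sigma_t(a))=\frac{B_{t,a}}2+\frac{\sigma_{t+1}(a)}{2n}.$$
Each policy stays in one lane, and one of them stays in lane 1.

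**Step 2: The player's view.** Let $a_t$ be the player's lane, so that $\Pr(a_1=1)\le1/2$. Each reward reveals a bit and the next action of the current lane. This action label is uniform and independent of $W$ and of the past. Playing it keeps the lane. Playing any other action is a *switch*, which leads to a uniformly random other lane.

We may show the player $O_t=W_t+\Delta\mathbf 1\{a_t=1\}$, from which the bit can be simulated. Condition on the labels and on the player's randomness. Each decision to switch is then a function of the earlier observations.

**Step 3: Switching rarely finds lane 1.** Fix $t$, and let $f$ be the density of $(W_s)_{s<t}$. Every suffix of $\{1,\dots,2^{L-1}\}$ is a disjoint union of at most $L$ dyadic intervals. Shifting their variables by $\Delta$ shows that, for every $\tau$,
$$f(x+\Delta\mathbf 1_{[\tau,t)})\ge e^{-L\Delta/\lambda}f(x)=n^{-1/2}f(x).$$

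Fix observations $o=(o_s)_{s<t}$ under which at least one switch occurs by round $t$, and let the last switch lead into round $\tau$. The joint density of $o$ and a lane path is the product of the path's initial and transition probabilities with $f\big(o-\Delta(\mathbf 1\{a_s=1\})_{s<t}\big)$.

Take a path with $a_t=1$. Replace its lane on $[\tau,t]$ by any of the $n-2$ lanes outside $\{1,a_{\tau-1}\}$. The transition probabilities do not change, and the density falls by a factor of at most $\sqrt n$. Different original paths produce different paths. Summing over paths and integrating over $o$ gives
$$\Pr(a_t=1\text{ and a switch has occurred})\le\frac{\sqrt n}{n-2}\le\frac14 .$$
Hence $\Pr(a_t\ne1)\ge1/4$.

**Step 4: Regret.** Chebyshev's inequality gives $\Pr(|W_t-\frac12|>\frac14)\le32L\lambda^2=\frac18$. So with probability at least $1/8$, the player is outside lane 1 and no clipping occurs in round $t$.

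Lane 1 always has the largest bit mean, and the label term has the same mean for the player as for lane 1. The expected regret is therefore at least
$$\frac{T\Delta}{16}=\frac{T\log n}{512L^{3/2}} .$$
The rewards are drawn before play, so for each player some fixed reward sequence attains this bound. $\blacksquare$

### B.5 Proof of Theorem 1

Part (ii) follows from part (i) and Proposition 3. For part (i), we may assume that $T$ is large enough that $N\le b^{D(1+\gamma)/2}$. Then
$$D\log b-\log N\ge13D. \tag{5}$$

**Step 1: A random path weighted by regret.** For $v$ of height $j$, let
$$h(v)=(\rho(v)-\delta_0-j\eta)_+\in[0,1].$$
By (2), $h(v)\le\bar h(v)$. Also $\rho(v)\le h(v)+2\delta_0$. If $h(v)>0$, let $\delta(v)$ be the largest margin not exceeding $\rho(v)$, so that $h(v)\le\rho(v)<2\delta(v)$.

Fix a node $v_D$ of height $D$ with $h(v_D)>0$. Descend along a random path $v_D,\dots,v_0$, moving from $v$ to a child $w$ with probability $h(w)/(b\bar h(v))$, as in Doob's $h$-transform. Then $h>0$ along the path. Since $h\le\bar h$, every descendant $v$ of height $j$ satisfies
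$$\Pr(v_j=v)\le b^{j-D}\,\frac{h(v)}{h(v_D)}. \tag{6}$$

**Step 2: Changes of margin.** We have
$$\frac{\rho(v_j)}{\rho(v_{j-1})}\le\frac{h(v_j)}{h(v_{j-1})}+2,$$
and the right side has expectation at most $3$.

Apply $|x|=2x_+-x\le2e^x-x$ to $x=\log(\rho(v_j)/\rho(v_{j-1}))$. The terms $-x$ telescope to at most $\log(1/\delta_0)$. Rounding to margins adds at most $\log2$ per step. Hence
$$\mathbb E\sum_{j=1}^D\Big|\log\frac{\delta(v_j)}{\delta(v_{j-1})}\Big|\le(6+\log2)D+\log\frac1{\delta_0}\le8D .$$

**Step 3: Amplification along the path.** Apply Proposition 2 repeatedly with the margins $\delta(\cdot)$, discarding children with $h=0$. At height $0$ we have $p\ge1/N$. Let $\phi_j$ be the coefficient of $p(v_{j-1},\delta(v_{j-1}))$ in the bound for $p(v_j,\delta(v_j))$. By (6), each path has probability at most $b^{-D}/h(v_D)$. Therefore
$$1\ge p(v_D,\delta(v_D))\ge\frac1N\sum_{\text{paths}}\prod_j\phi_j\ge\frac{b^Dh(v_D)}N\,\mathbb E\prod_j\phi_j .$$
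Take logarithms, and use Jensen's inequality, Step 2, $\log48<4$ and (5). This gives
$$D\le\log\frac1{h(v_D)}+C\,\mathbb E\sum_{j=1}^D\Big(q(v_j,\delta(v_j))+\frac{\omega(v_j)^2}{\delta(v_{j-1})^2}\Big).$$

**Step 4: Average over starting rounds.** Multiply by $h(v_D)$ and use $h\log(1/h)\le1$. Apply (6) at height $j$ to the first term of the sum, and at height $j-1$ to the second. Since $h\le2\delta(\cdot)$,
$$Dh(v_D)\le1+C\sum_{j=1}^D\ \operatorname*{avg}_{v}\Big(\sum_{\delta\in\mathcal M}\delta q(v,\delta)+\frac{\omega(v)^2}{\delta_0}\Big),$$
where $v$ ranges over the descendants of $v_D$ of height $j$. This inequality also holds when $h(v_D)=0$.

Average over $v_D$. Proposition 1 and Lemma 2 give $D\langle h\rangle_D\le C\sqrt D$, and so $\langle\rho\rangle_D\le C/\sqrt D$. By Lemma 1 with $P=T$, repeating Play at height $D$ from a random phase has regret at most
$$\frac{CT}{\sqrt D}+b^D=O_\gamma\Big(\frac T{\sqrt{\log T}}\Big).\qquad\blacksquare$$

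### B.6 Proofs of Lemma 3 and Theorem 2

All constants in this subsection are absolute. Let $A$ be an $\varepsilon$-good procedure of length $n$, and write $H_u=\sum_{i\le u}1/i$. For a large constant $C_1$, set
$$M=\lceil e^{C_1/\varepsilon}\rceil,\quad K=\lceil\log(2N)\rceil,\quad\beta=\lceil e^{10}\rceil,\quad C_2=4C_0+4,\quad n_g=n\,(\beta(2M+1))^g .$$
The new procedure has length $P=Mn_K$, which satisfies the stated bound. Fix an environment on its $P$ rounds and extend it periodically.

**Step 1: Trials and samplers.** For $0\le g\le K$ we define a *sampler* $\mathsf S_g$, a procedure of length $n_g$ that returns a run. The sampler $\mathsf S_0$ follows a fresh run and returns it.

A *trial of level $g$* uses blocks $-M,\dots,M$, each of length $n_g$. It repeats $A$ on the negative blocks, executes $\mathsf S_g$ on block $0$, and follows the returned run on the positive blocks.

Let $x_i$ be the trial's average reward on block $i$. Let $\hat a_i$ be the average reward that repeating $A$ would earn there, sampled in advance for every block. Put
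$$Z_u=\sum_{i=1}^u\frac{x_i-\hat a_{-i}}i .$$
The trial *passes* if $Z_u\ge\varepsilon H_u/2-C_2$ for all $u\le M$. Let $p_g$ be the probability of passing, averaged over starting rounds.

The sampler $\mathsf S_{g+1}$ makes up to $\beta$ consecutive trials of level $g$. It accepts a trial's run with probability $1/2$ if the trial passes, and with probability $1/\beta$ otherwise. It follows the first accepted run to the end and returns it. If it accepts none, it returns the last run.

**Step 2: A true run often passes.** Let $r_i$ be the average of $r^*$ on block $i$. Write $\hat a_i=a_i+\xi_i$ with $a_i=\mathbb E\hat a_i$.

The *slack* $s_i=a_i-r_i+\varepsilon$ is nonnegative because $A$ is $\varepsilon$-good. Its average $\bar s$ over starting rounds does not depend on $g$. The $\xi_i$ are independent with variance at most $1/4$, so Doob's inequality gives
$$\mathbb E\max_{u\le M}\Big|\sum_{i=1}^u\frac{\xi_{\pm i}}i\Big|\le2 \tag{7}$$
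for either choice of sign. For a true run,
$$Z_u=\sum_{i=1}^u\frac{r_i-r_{-i}}i+\sum_{i=1}^u\frac{\varepsilon-s_{-i}}i-\sum_{i=1}^u\frac{\xi_{-i}}i .$$

Suppose that $\bar s\le\varepsilon/8$. We bound the three sums, simultaneously for all $u\le M$.

- By (F2) and Markov's inequality, the first sum is at least $-4C_0$ for at least three quarters of the starting rounds.
- By (F3), for at least three quarters of the starting rounds, all the averages $\frac1u\sum_{i\le u}s_{-i}$ are at most $\varepsilon/2$. Summation by parts then shows that the second sum is at least $\varepsilon H_u/2$.
- By (7), the third sum is at most $4$ with probability at least $1/2$.

Thus, for at least half of the starting rounds, a true run passes with probability at least $1/2$.

**Step 3: Many levels have frequent passes.** Continue to assume $\bar s\le\varepsilon/8$. Let $\pi_g$ be the probability that $\mathsf S_g$ returns a true run, as a function of its starting round.

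For the $i$-th trial within $\mathsf S_{g+1}$, let $\pi_g^{(i)}$ be the corresponding value of $\pi_g$. Let $\alpha_i\le1/2$ be the trial's acceptance probability, and let $\alpha_i^*$ be its acceptance probability given a true run. Then
$$\pi_{g+1}\ge\sum_{i=1}^\beta\pi_g^{(i)}\alpha_i^*\prod_{l<i}(1-\alpha_l).$$
We have $\langle\alpha_i\rangle\le p_g/2+1/\beta$. Step 2 gives $\langle\log\alpha_i^*\rangle\ge-\frac12\log(4\beta)$. By the AM–GM inequality and $\log(1-\alpha)\ge-2\alpha$ for $\alpha\le1/2$,
$$\langle\log\pi_{g+1}\rangle-\langle\log\pi_g\rangle\ge\log\beta-\tfrac12\log(4\beta)-\beta p_g-2\ge2-\beta p_g .$$
Since $\pi_0\ge1/N$ and $\pi_K\le1$, summing over $g$ yields
$$\bar p:=\frac1K\sum_{g=0}^{K-1}p_g\ge\frac1\beta. \tag{8}$$

**Step 4: Turning passes into reward.** We now drop the assumption on $\bar s$. Let $\tau$ be the first $u$ with $Z_u<-C_2$, or $M$ if there is none.

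A *stopped trial of length $\ell\le M$* uses only blocks $-\ell,\dots,\ell$, and goes back to repeating $A$ after block $\min\{\tau,\ell\}$. The player can carry this out because $Z_u$ is observed for all $u\le\ell$.

Let $\nu$ be the distribution on $\{1,\dots,M\}$ with $\sum_{\ell\ge u}\nu_\ell=1/u$. Its mean is $H_M$. The new procedure draws $g$ uniformly from $\{0,\dots,K-1\}$, and draws $\ell$ with probability $(2\ell+1)\nu_\ell/(2H_M+1)$. It then repeats the stopped trial from a random phase, as in Lemma 1.

For fixed $g$, the average reward of the stopped trial, averaged over $\ell$ and over starting rounds, exceeds that of $A$ by
$$\frac1{2H_M+1}\Big\langle\mathbb E\Big[x_0-\hat a_0+\sum_{u=1}^{\tau}\frac{x_u-\hat a_u}u\Big]\Big\rangle .$$
The inner sum equals $Z_\tau-\sum_{u\le\tau}(\hat a_u-\hat a_{-u})/u$. The stopping rule gives
$$Z_\tau\ge-C_2-1+\mathbf 1\{\text{pass}\}\,\varepsilon H_M/2 .$$
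By (F2) and (7), the subtracted mismatch term has average at most $C_0+4$. The excess is therefore at least $\varepsilon p_g/6-C/H_M$.

The procedure $A$ has average regret $\varepsilon-\bar s$. By Lemma 1, the new procedure has regret per round at most
$$\varepsilon-\bar s-\frac{\varepsilon\bar p}6+\frac C{H_M}+\frac1M .$$
Either $\bar s>\varepsilon/8$ or (8) holds. In both cases $\bar s+\varepsilon\bar p/6\ge\varepsilon/(6\beta)$. For $C_1$ large enough, the last two terms total at most $\varepsilon/(12\beta)$. The construction does not depend on the environment, so Lemma 3 holds with $c=1/(12\beta)$.

**Step 5: Iterate.** Any procedure of length $1$ is $1$-good. Apply Lemma 3 until the guarantee is at most a target $\varepsilon$. The reciprocals of the successive guarantees grow geometrically, so the final length is at most $\exp(C_3\log(2N)/\varepsilon)$ for an absolute constant $C_3$.

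Take $\varepsilon=2C_3\log(2N)/\log T$. The length is then at most $\sqrt T$, and repeating the procedure gives regret at most $\varepsilon T+\sqrt T$. This proves Theorem 2. $\blacksquare$
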